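# The Exact Asymptotic Minimax Risk of Copula Estimation for Time Series under a Covariance Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $d$-dimensional copula, $d\ge2$, in the supremum norm, from a time series whose terms have a common distribution with unknown continuous margins. Serial dependence is restricted only by a covariance bound. This bound defines an effective sample size $n$, equal to the number of observations under pairwise independence. Over a Hölder ball of copula densities of order $s>0$, we prove that the minimax risk is asymptotic to

$$\frac{(\log n)^d}{(2\pi)^d(s+1)(s+2)\cdots(s+d)\sqrt n}.$$

The same formula with $s=0$ holds over the class of all copulas. For known $s>0$ the bound is attained by a linear rank-based estimator in a tensor-product wavelet basis, which can be made a genuine copula when the density is bounded away from zero. On these Hölder balls, the empirical copula and all rank-based product smoothers with nonrandom weights of uniformly bounded variation have strictly larger constants. We also show that the Haar wavelet copula process need not be tight under pairwise independence.

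**KEYWORDS:** copula, minimax constant, pairwise independence, time series, wavelet estimators

## 1 Introduction

A copula describes the dependence among the components of a random vector separately from their margins. In econometrics it usually has to be estimated from a time series whose dynamics are unknown. It is therefore useful to know how much accuracy can be guaranteed when little is assumed about these dynamics.

Morettin, Toloi, Chiann and de Miranda (2011) studied this problem under unusually weak conditions. They assume neither stationarity nor mixing of past and future. The observations have a common density, and the dependence conditions involve only the laws of pairs of observations. In this setting they prove consistency of a linear estimator built from tensor products of wavelets. Their simulations favor it over the kernel estimator of Fermanian and Scaillet (2003). They propose rates of convergence, thresholding and shape preservation as further topics, and they conjecture that their estimators are asymptotically Gaussian.

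Two basic questions remain. What is the best accuracy attainable when only covariances are controlled? And do wavelets have a real advantage over kernels, or over no smoothing at all? The usual theory suggests that they do not, since for independent data and smooth copulas the standard estimators share one limiting process.

In this paper we answer both questions under a quantitative covariance condition, Assumption 2 below. The optimal rate is $(\log n)^d/\sqrt n$, and we find the exact constant. The constant depends on the smoothness of the copula, so smoothing improves the leading term of the risk. The improvement is fully realized by a wavelet estimator that keeps a suitable non-rectangular set of scales. It cannot be fully realized by smoothing the ranks with a product kernel. For example, for bivariate copulas with a Lipschitz density, the maximal risk of the empirical copula is asymptotically three times the minimax risk, and that of a product kernel is at least one and a half times the minimax risk.

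The lower bound covers all estimators, including thresholded ones. It already holds for pairwise independent data with known margins. Its main ingredient is a construction of pairwise independent samples whose sampling error has a prescribed shape and cannot be told apart from a change in the copula.

The paper is organized as follows. Section 2 collects the background, and Section 3 reviews earlier results. The estimators are defined in Section 4 and their properties are stated in Section 5. Section 6 compares the constants and Section 7 contains further remarks. All proofs of the theorems are in the Appendix.

## 2 Background

Throughout, $\|\cdot\|$ is the supremum norm and $\log$ is the natural logarithm.

### 2.1 Copulas

A distribution function (d.f.) $F$ on $\mathbb R^d$ with continuous margins $F_i$ can be written as $F(x)=C(F_1(x_1),\dots,F_d(x_d))$ for a unique copula $C$. Every copula satisfies

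$$|C(u)-C(v)|\le\sum_i|u_i-v_i|.\tag{1}$$

We write $\Pi(u)=u_1\cdots u_d$ for the independence copula, and we identify a d.f. with its measure.

For $s>0$, let $\|f\|_s$ be the Hölder norm on $[0,1]^d$. It is the largest of the supremum norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Fix $L>0$. For $s>0$, let $\mathcal C_s$ be the class of copulas with a density $c$ such that $\|c-1\|_s\le L$. Let $\mathcal C_0$ be the class of all copulas.

### 2.2 Wavelets

Fix $s>0$. The intervals $(k2^{-j},(k+1)2^{-j}]\subset(0,1]$ are said to have level $j$. Let $P_j$ be the orthogonal projection of $L_2(0,1]$ onto the functions that are polynomials of degree less than $s$ on each interval of level $j$. The range of $P_{j+1}-P_j$ is spanned by the multiwavelets of Alpert (1993) at scale $j$. For $s\le1$ these are the Haar wavelets. We assign scale $0$ to the scaling functions, which span the range of $P_0$.

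Products of $d$ such functions, with all combinations of scales, form an orthonormal basis $\{\psi_\eta\}$ of $L_2((0,1]^d)$. Each $\psi_\eta$ has a vector of scales $j(\eta)$. This is the type of expansion used by Morettin et al. (2011). See Neumann (2000) for its use in anisotropic estimation problems.

For a function $f$ on $(0,1]$, let $\|f\|_V$ be $\|f\|$ plus the total variation of $f$. If $f_1,\dots,f_d$ are left-continuous and $\nu$ is a finite signed measure on $(0,1]^d$, then

$$\Big|\int\prod_i f_i(u_i)\,d\nu(u)\Big|\le\prod_i\|f_i\|_V\ \sup_y|\nu((0,y])|.\tag{2}$$

This follows by writing $f_i(u)=\lambda_i([u,1])$ for a signed measure $\lambda_i$ and using Fubini's theorem.

### 2.3 The factorization norm

For a kernel $k(x,u)$, let $\gamma(k)$ be the infimum of $\sup_x|f(x)|\,\sup_u|g(u)|$ over all representations $k(x,u)=\langle f(x),g(u)\rangle$, where $f$ and $g$ are measurable with values in a Euclidean space. This is the classical $\gamma_2$ norm. Taking direct sums and tensor products of representations gives the following rules.

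(a) $\gamma(k+k')\le\gamma(k)+\gamma(k')$ and $\gamma(kk')\le\gamma(k)\gamma(k')$.

(b) If $k(x,u)=\sum_I1_I(x)1_I(u)k_I(x,u)$, with finitely many disjoint sets $I$, then $\gamma(k)\le\max_I\gamma(k_I)$.

For the matrix $\Delta_b(i,j)=1\{j<i\}$, $1\le i,j\le b$, we have

$$\gamma(\Delta_b)\le\gamma_b:=2+\frac{\log b}{\pi}.\tag{3}$$

Indeed, let $c_k$ be the Taylor coefficients of $(1-z)^{-1/2}$, with $c_k=0$ for $k<0$. Then $\Delta_b(i,j)=\sum_{l=1}^bc_{i-1-l}c_{l-j}$, $c_0=1$, and $c_k^2\le1/(\pi k)$ for $k\geq1$. This factorization is due to Bennett (1977). Sharper bounds are given by Mathias (1993) and Henzinger et al. (2025).

## 3 Estimation for i.i.d. and dependent data

### 3.1 Independent and mixing data

For $T$ independent observations, the empirical copula has error of order $T^{-1/2}$. Under mild smoothness conditions it has a Gaussian limit (Fermanian et al., 2004; Segers, 2012). This extends to weakly dependent series (Doukhan et al., 2009; Bücher and Volgushev, 2013). In the independent case, suitably tuned kernel and beta smoothers have the same limit (Omelka et al., 2009; Segers et al., 2017). For a smooth univariate d.f., the gain from optimal smoothing appears only at second order (Golubev and Levit, 1996).

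Wavelet estimators of the copula density were studied for independent data by Genest et al. (2009) and Autin et al. (2010). Shape-preserving wavelet estimators of densities and d.f.'s for dependent data were given by Cosma et al. (2007).

### 3.2 Conditions on pairs of observations

Pairwise independence does not imply the central limit theorem (Janson, 1988). Uniform bounds under conditions on pairs go back to the Rademacher–Menshov inequality; see Kashin and Saakyan (1989). In dimension one, Rio (2017, Proposition 7.1) bounds the error of the empirical d.f. by a multiple of $\log T/\sqrt T$ when the pairwise mixing coefficients are summable. For uniform points, Suzuki (2026) recovers the i.i.d. discrepancy bound from $k$-wise independence, with $k$ of logarithmic size in $T$.

Matoušek et al. (2020) showed that the $\gamma_2$ norm of the system of boxes on $N$ points can have order $(\log N)^d$. Edmonds et al. (2020) used this norm to characterize the error of private estimation of linear queries. We use their tool, together with the range trees of Bentley (1979) and a periodic form of the Hilbert-type kernel in Menshov's example. We know of no earlier result giving the exact minimax risk for a copula or a d.f. under conditions on pairs.

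## 4 Wavelet estimators

Let $X_1,\dots,X_T$ be the observations. Let $R_{it}$ be the rank of $X_{it}$ among $X_{i1},\dots,X_{iT}$, with ties broken by the time index. The empirical checkerboard copula $C^\#$ spreads mass $1/T$ uniformly over each cube $\prod_i((R_{it}-1)/T,R_{it}/T]$. It is a copula, and it is within $d/T$ of the usual empirical copula formed from these ranks.

Let $n$ be the effective sample size of Assumption 2 below. For $a\in[0,\infty)^d$ put

$$w(a)=a_1+\dots+a_d+s\max_ia_i .$$

We group the scales into blocks of length $m$ and select blocks according to $w$:

$$m=\lceil(\log n)^{2/3}\rceil,\qquad N=\frac{\log_2n}{2m},\qquad\mathcal L=\{l\in\{0,1,\dots\}^d:\ w(l)\le N\}.$$

For $s>0$, the proposed estimators of the density and of the copula are

$$\hat c=\sum_{\eta:\ \lfloor j(\eta)/m\rfloor\in\mathcal L}\hat\beta_\eta\psi_\eta,\qquad\hat\beta_\eta=\int\psi_\eta\,dC^\#,\qquad\hat C(x)=\int_{(0,x]}\hat c(u)\,du,\tag{4}$$

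where the integer part is taken coordinatewise. For $s=0$ we put $\hat C=C^\#$. The estimator (4) differs from that of Morettin et al. (2011) in two ways. It uses ranks, and its set of scales is of hyperbolic type rather than a rectangle.

We compare it with the *product smoothers*

$$\bar C(x)=\int\prod_{i=1}^dS_i(x_i,u_i)\,dC^\#(u).\tag{5}$$

Here the weights $S_i$ are nonrandom and left-continuous in $u_i$. They may depend on $n$ and $T$, but $\sup_x\|S_i(x,\cdot)\|_V$ must stay bounded. This family includes product kernel smoothers with an integrable kernel and arbitrary nonrandom bandwidths, Bernstein smoothers, and projections onto a rectangle of scales in the basis $\{\psi_\eta\}$.

## 5 Properties of the estimators

**Assumption 1.** *The vectors $X_1,\dots,X_T$ have a common d.f. $F$ with continuous margins and copula $C$.*

**Assumption 2.** *For a given $n\in[1,T]$ and every measurable $g$ with values in the unit ball of a Euclidean space,*

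$$E\Big|\frac1T\sum_{t=1}^T\{g(X_t)-Eg(X_t)\}\Big|^2\le\frac1n .$$

Assumption 2 involves only the laws of pairs. Let $q_{t,t'}$ be the law of $(X_t,X_{t'})$ minus the product of the laws of $X_t$ and $X_{t'}$. Write $\|q_{t,t'}\|_1$ for its total variation norm, and $\rho_{t,t'}$ for the maximal correlation of $X_t$ and $X_{t'}$. Expanding the square shows that Assumption 2 holds with

$$\frac1n=\frac1T+\frac1{T^2}\sum_{t\ne t'}\min\{\|q_{t,t'}\|_1,\rho_{t,t'}\}.$$

Thus $n=T$ under pairwise independence, and $n$ has order $T$ under summable $\beta$-mixing or $\rho$-mixing. Long memory is allowed, with a smaller $n$. The dependence conditions of Morettin et al. (2011) concern the wavelet coefficients of the same $q_{t,t'}$. They are not equivalent to Assumption 2, but both hold when $q_{t,t'}=0$.

For a class $\mathcal C$ of copulas and an estimator $\tilde C$, define

$$\mathcal R(\tilde C,\mathcal C)=\sup E\|\tilde C-C\|,$$

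where the supremum is over all laws of the sample that satisfy Assumptions 1 and 2 with $C\in\mathcal C$. Put

$$r_n=\frac{(\log n)^d}{\sqrt n},\qquad\kappa_{d,s}=\frac1{(2\pi)^d(s+1)(s+2)\cdots(s+d)} .$$

Limits are taken as $n\to\infty$, uniformly in $T\ge n$, with $d$, $s$ and $L$ fixed.

The first result concerns the empirical d.f. $F_T$.

**Theorem 1.** *Let $d\ge1$. The suprema of $E\|F_T-F\|$ and of $(E\|F_T-F\|^2)^{1/2}$ over all laws satisfying Assumptions 1 and 2 are both asymptotic to*

$$\kappa_{d,0}\,r_n=\frac{(\log n)^d}{(2\pi)^d\,d!\,\sqrt n}.$$

*This remains true if $F$ is required to be uniform on $[0,1]^d$ and, when $n=T$, if the sample is also required to be pairwise independent.*

The next theorem is our main result.

**Theorem 2.** *Let $d\ge2$ and $s\ge0$. Then*

$$\inf_{\tilde C}\mathcal R(\tilde C,\mathcal C_s)\ \sim\ \mathcal R(\hat C,\mathcal C_s)\ \sim\ \kappa_{d,s}\,r_n,$$

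*where the infimum is over all estimators. This remains true if the margins are known and, when $n=T$, if the sample is required to be pairwise independent.*

In particular, no thresholding rule improves on the leading term of the maximal risk of (4).

The constant has a simple interpretation. On a logarithmic scale of frequencies, each unit of volume contributes $\pi^{-d}n^{-1/2}$ to the worst sampling error. A wave with frequencies $n^{a_1},\dots,n^{a_d}$ and bounded Hölder norm can move the copula by about $n^{-w(a)}$. Hence only the region $w(a)\le1/2$ must be estimated, and $\kappa_{d,s}$ is its volume divided by $\pi^d$.

Stationarity does not change the rate.

**Corollary.** *Let $d\ge2$ and $s\ge0$. Suppose that the sample is required to be a segment of a strictly stationary, ergodic, pairwise independent process with continuous margins. Then the minimax risk over $\mathcal C_s$ lies between $(2/\sqrt{27}-o(1))\,\kappa_{d,s}r_T$ and $(1+o(1))\,\kappa_{d,s}r_T$.*

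Shape preservation costs nothing when the density is bounded below.

**Theorem 3.** *Let $d\ge2$, $s>0$ and $0<c_0<1$, and let $\mathcal C_s^+$ consist of the members of $\mathcal C_s$ with $c\ge c_0$. Put $\hat C^+=\hat C$ if $\hat c\ge0$ almost everywhere, and $\hat C^+=C^\#$ otherwise. Then $\hat C^+$ is always a copula, and*

$$\mathcal R(\hat C^+,\mathcal C_s^+)\sim\inf_{\tilde C}\mathcal R(\tilde C,\mathcal C_s^+)\sim\kappa_{d,s}r_n .$$

The following result shows that the usual competitors are inefficient.

**Theorem 4.** *Let $d\ge2$ and $s>0$.*

*(i) $\mathcal R(C^\#,\mathcal C_s)\sim\mathcal R(C^\#,\{\Pi\})\sim\kappa_{d,0}r_n$.*

*(ii) Every sequence of product smoothers (5) satisfies*

$$\liminf\frac{\mathcal R(\bar C,\mathcal C_s)}{r_n}\ \ge\ \kappa^\times_{d,s}:=\frac{\operatorname{vol}\{a\in[0,\frac1{s+1}]^d:\sum_ia_i\le1\}}{(2\pi)^d}\ >\ \kappa_{d,s}.$$

Finally, let $\hat C_J$ be the Haar estimator in equation (29) of Morettin et al. (2011), with upper scales $J_1,\dots,J_d$. It is the copula of the histogram of the data with cell sides $2^{-J_i-1}$.

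**Theorem 5.** *Let $d\ge2$ and $\alpha_0>0$. There are a pairwise independent sequence of standard normal vectors in $\mathbb R^d$ and a constant $c_1>0$ such that, for any nonrandom scales $J_i(T)\ge\alpha_0\log_2T$,*

$$\limsup_{T\to\infty}P\big(\sqrt T\,\|\hat C_J-\Pi\|\ge c_1(\log T)^d\big)>0 .$$

Thus $\sqrt T(\hat C_J-C)$ need not be tight in the supremum norm, even when all the $q_{t,t'}$ vanish. The functional form of the Gaussian conjecture therefore requires conditions beyond those on pairs.

## 6 Comparison of the constants

For $s\ge d-1$ we have $\kappa^\times_{d,s}=\{2\pi(s+1)\}^{-d}$. Table 1 gives some values of the limiting ratio of the maximal risk over $\mathcal C_s$ to the minimax risk.

**Table 1: Limiting ratio of maximal risk to minimax risk**

| $d$ | $s$ | Wavelet estimator (4) | Product smoothers (lower bound) | Empirical copula |
|---|---|---|---|---|
| 2 | 1 | 1 | 3/2 | 3 |
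| 2 | 2 | 1 | 4/3 | 6 |
| 3 | 2 | 1 | 20/9 | 10 |
| 5 | 4 | 1 | 4.838… | 126 |

The classes $\mathcal C_s$ are isotropic, yet the optimal estimator combines different scales in different coordinates. The reason is that integrating a density damps each frequency by the product of its coordinates.

## 7 Further remarks

We have determined the minimax risk of copula estimation, with its constant, when serial dependence is restricted only through covariances. For a smooth copula, wavelet smoothing of the ranks attains this risk, while the empirical copula and product smoothers do not.

These are worst-case asymptotic statements. The remainder terms decay only logarithmically, so Table 1 should not be read as a prediction for moderate samples. A particular mixing process can also allow the faster rate $T^{-1/2}$.

The estimator (4) uses the values of $s$ and $n$, and we have not studied adaptation to them. The exact constant for stationary processes, which the Corollary locates within a fixed factor, also remains to be found.

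## Appendix

The letter $A$ denotes positive constants that do not depend on $n$, $T$ or the law of the sample. Put $U_{it}=F_i(X_{it})$. Let $G_T$ be the empirical d.f. of $U_1,\dots,U_T$, with margins $G_{T,i}$. The $U_t$ have d.f. $C$ and satisfy Assumption 2.

Applying the Cauchy–Schwarz inequality to $k(x,u)=\langle f(x),g(u)\rangle$, and then Assumption 2 to $g$, gives

$$\Big(E\sup_x\Big|\int k(x,u)\,d(F_T-F)(u)\Big|^2\Big)^{1/2}\le\frac{\gamma(k)}{\sqrt n}.\tag{6}$$

The same bound holds for $G_T-C$.

We also need

$$\operatorname{vol}\{a\in[0,\infty)^d:w(a)\le1\}=\frac1{(s+1)\cdots(s+d)}.\tag{7}$$

To see this, put $b_k=a_k-a_{k+1}$ on the cone $a_1\ge\dots\ge a_d\ge a_{d+1}=0$. There $w(a)=\sum_k(k+s)b_k$, so the cone contributes $1/\{d!\prod_k(k+s)\}$. There are $d!$ such cones.

### A.1 Two lemmas for the upper bounds

**Lemma 1.** *Let $\mu$ be a measure on $\mathbb R^d$ with atomless margins and total mass $\mu_0\in(0,\infty)$. Let $b\ge2$ and $p\ge1$ be integers. There are kernels $k$ and $k^*$ such that $0\le1\{u\le x\}-k(x,u)\le k^*(x,u)$ and*

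$$\gamma(k)\le\binom{p+d-1}{d}\gamma_b^d,\qquad\gamma(k^*)\le(p+1)^{d-1},\qquad\int k^*(x,u)\,d\mu(u)\le(p+1)^{d-1}\mu_0b^{-p}.$$

**Proof.** We use induction on $d$, starting from $k=1$ and $k^*=0$ in dimension zero. Write $x=(x_1,x')$ and $u=(u_1,u')$.

Choose nested partitions $\mathcal I_0,\dots,\mathcal I_p$ of $\mathbb R$ into intervals, where each $I\in\mathcal I_l$ has mass $\mu_0b^{-l}$ under the first margin of $\mu$. For $l<p$, each $I\in\mathcal I_l$ has $b$ children. Let $D_I(x_1,u_1)$ equal one if $x_1,u_1\in I$ and the child containing $u_1$ is to the left of the child containing $x_1$, and zero otherwise. Then $\gamma(D_I)\le\gamma_b$ by (3). Let $Z(x_1,u_1)$ indicate that $x_1$ and $u_1$ lie in the same member of $\mathcal I_p$. Considering the last level at which the two points share an interval gives

$$1\{u_1\le x_1\}=\sum_{l<p}\sum_{I\in\mathcal I_l}D_I(x_1,u_1)+Z(x_1,u_1)1\{u_1\le x_1\}.$$

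For $I\in\mathcal I_l$, restrict $\mu$ to $\{u_1\in I\}$ and project onto the last $d-1$ coordinates. Apply the induction hypothesis to this measure, with $p-l$ in place of $p$, to obtain $k_I$ and $k_I^*$. Define

$$k=\sum_{l<p}\sum_{I\in\mathcal I_l}D_I(x_1,u_1)k_I(x',u'),\qquad k^*=Z+\sum_{l<p}\sum_{I\in\mathcal I_l}1_I(x_1)1_I(u_1)k_I^*(x',u').$$

The pointwise inequalities follow from $0\le D_I\le1_I(x_1)1_I(u_1)$. Rules (a) and (b) give

$$\gamma(k)\le\gamma_b^d\sum_{l<p}\binom{p-l+d-2}{d-1}=\gamma_b^d\binom{p+d-1}{d}.$$

If $d=1$, then $k^*=Z$ and the other two bounds are immediate. If $d\ge2$, both $\gamma(k^*)$ and $b^p\mu_0^{-1}\int k^*d\mu$ are at most $1+p(p+1)^{d-2}\le(p+1)^{d-1}$. ∎

**Lemma 2.** $\|C^\#-G_T\|\le\sum_i\|G_{T,i}-\mathrm{id}\|$.

**Proof.** Let $h_{it}$ be the uniform d.f. on $((R_{it}-1)/T,R_{it}/T]$. The times $t$ with $U_{it}\le v$ are those with the $TG_{T,i}(v)$ smallest ranks. Hence $1\{U_{it}\le v\}=h_{it}(G_{T,i}(v))$. Multiplying over $i$ and averaging over $t$ gives

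$$G_T(u)=C^\#(G_{T,1}(u_1),\dots,G_{T,d}(u_d)).$$

Now apply (1). ∎

### A.2 Samples with a prescribed error

Fix $\varepsilon,\delta\in(0,1/4)$ and a polytope $\Omega\subset\{a\in[0,\infty)^d:\sum_ia_i\le1/2-\varepsilon\}$ of positive volume. Let $\Lambda$ be the set of vectors $\omega$ of positive integers with $(\log\omega_i/\log n)_{i\le d}\in\Omega$, and write $\omega_*=\prod_i\omega_i$.

The measures that put mass $1/(j\log n)$ at $\log j/\log n$, for $1\le j\le n$, converge weakly to Lebesgue measure on $[0,1]$. Therefore

$$\sum_{\omega\in\Lambda}\frac1{\omega_*}\sim\operatorname{vol}(\Omega)(\log n)^d.\tag{8}$$

Let $\varphi_1,\dots,\varphi_M$ be the orthonormal functions $\prod_i\sqrt2\,\chi_i(2\pi\omega_iu_i)$ on $[0,1]^d$, where $\omega\in\Lambda$ and $\chi_i\in\{\cos,\sin\}$. Let $\mathcal V$ be their span and put $K(u,v)=\sum_j\varphi_j(u)\varphi_j(v)$. Each member of $\mathcal V$ integrates to zero in each variable. Since $\omega_*\le n^{1/2-\varepsilon}$ on $\Lambda$, (8) shows that $M\le n^{(1-\varepsilon)/2}$ for large $n$.

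With $\sigma^2=(1-2\delta)/n$ and $z\in[0,1]^d$, define

$$\xi_z(u)=\sigma\sum_{\omega\in\Lambda}\prod_i2\sin\{2\pi\omega_i(z_i-u_i)\}.$$

Then $\xi_z\in\mathcal V$, and $\|\xi_z\|\le\sigma M\le\delta/4$ for large $n$. Direct integration gives

$$\int\xi_z(u)\xi_z(v)\,dz=\sigma^2K(u,v)\tag{9}$$

and

$$H(z):=\int_{[0,z]}\xi_z(u)\,du=\sigma\sum_{\omega\in\Lambda}\prod_i\frac{1-\cos2\pi\omega_iz_i}{\pi\omega_i}\ge0 .$$

By (8),

$$\int H(z)\,dz\sim(1-2\delta)^{1/2}\pi^{-d}\operatorname{vol}(\Omega)\,r_n.\tag{10}$$

**Lemma 3.** *For $n$ large and every $T\ge n$, there are laws $Q_h$ on $([0,1]^d)^T$, indexed by $h\in\mathcal V$ with $\|h\|\le\delta/2$, with the following properties.*

*(i) Under $Q_h$, each observation has density $1+h+O(T^{-3})$, uniformly in $h$.*

*(ii) For every $\theta\in\mathcal V$ with $\|\theta\|\le\delta/4$, there is an exchangeable law $P_\theta$ that has marginal density $1+\theta$, satisfies Assumption 2, and obeys*

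$$P_\theta\ge(1-2\delta)\int\tfrac12\big(Q_{\theta+\xi_z}+Q_{\theta-\xi_z}\big)\,dz.\tag{11}$$

*If $n=T$, the observations are pairwise independent under $P_\theta$.*

**Proof.** *Step 1: the laws $Q_h$.* The idea is to let a small part of the sample cancel the fluctuations of the rest in the directions of $\mathcal V$.

Put $T_2=\lceil\delta T\rceil$ and $T_1=T-T_2$. Draw independent uniform points $V_1,\dots,V_{T_1}$, and put

$$W(u)=\sum_{t\le T_1}K(u,V_t),\qquad\widetilde W=W\,1\{\|W\|\le T_2/2\}.$$

Given these points, draw $T_2$ further independent points from

$$1+\frac{Th-\widetilde W}{T_2}.$$

This function is nonnegative and integrates to one. Permute all $T$ points uniformly at random, and call the resulting law $Q_h$.

We compute the density $f_h$ of a pair of observations, first replacing $\widetilde W$ by $W$. We have $EW=0$, $E\{W(v)\mid V_1=u\}=K(u,v)$ and $EW(u)W(v)=T_1K(u,v)$. Before the permutation, two points of the first group have density $1$. A point $u$ of the first group and a point $v$ of the second have density

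$$1+\frac{Th(v)-K(u,v)}{T_2}.$$

Two points of the second group have density

$$1+\frac{T\{h(u)+h(v)\}}{T_2}+\frac{T^2h(u)h(v)+T_1K(u,v)}{T_2^2}.$$

Averaging over the $T(T-1)$ ordered pairs gives

$$f_h=(1+h)\otimes(1+h)-a_T\,h\otimes h-b_TK+e_h,\tag{12}$$

where $e_h$ is the effect of the truncation and

$$a_T=\frac{T_1}{(T-1)T_2}\le\frac1{T_2},\qquad b_T=\frac{T_1(1+1/T_2)}{T(T-1)} .$$

For large $T$ we have $(1-2\delta)/T\le b_T\le1/T$.

If $\|W\|>T_2/2$, then for some $j$,

$$\Big|\sum_{t\le T_1}\varphi_j(V_t)\Big|>\frac{T_2}{2^{1+d/2}M}\ge\frac{\delta\,T^{(1+\varepsilon)/2}}{2^{1+d/2}} .$$

By Hoeffding's inequality this event has probability at most $2M\exp(-T^\varepsilon/A)$, and the same bound holds conditionally on $V_1$. Since $\|W\|/T_2\le AM$ always, it follows that $\|e_h\|=O(T^{-3})$, uniformly in $h$. Integrating (12) in one variable proves (i).

*Step 2: the mixture.* Put $c=1+\theta$, and let $\bar Q$ be the integral in (11). By (9) and (12), its pair density is

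$$c\otimes c-a_T\,\theta\otimes\theta-\{b_T-(1-a_T)\sigma^2\}K+e.\tag{13}$$

Here $e$ is symmetric and $\|e\|=O(T^{-3})$. Also $\iint e=0$, because (13) is a density. We now add two components of weight $\delta$ that make the law of a pair exact.

*Step 3: the first correction.* Put $\lambda=1/n-1/T\ge0$, and define $\lambda_1,\lambda_2$ by

$$\delta\lambda_1=(1-2\delta)a_T,\qquad\delta\lambda_2=\lambda+(1-2\delta)\{b_T-(1-a_T)\sigma^2\}.$$

Since

$$\lambda+(1-2\delta)b_T\ge(1-2\delta)^2(\lambda+1/T)=(1-2\delta)\sigma^2,$$

we have $0\le\delta\lambda_2\le1/n$. With independent symmetric signs $\epsilon_0,\dots,\epsilon_M$, let

$$\zeta=\sqrt{\lambda_1}\,\epsilon_0\theta+\sqrt{\lambda_2}\sum_{j=1}^M\epsilon_j\varphi_j .$$

Then $\|\zeta\|\le A(T^{-1/2}+Mn^{-1/2})\to0$, so $c+\zeta$ is a density for large $n$. Let $Q'$ be the law of $T$ points that, given $\zeta$, are independent with density $c+\zeta$. Its pair density is

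$$c\otimes c+\lambda_1\,\theta\otimes\theta+\lambda_2K.$$

*Step 4: the second correction.* Put

$$y=-\frac{(1-2\delta)\,e}{\delta\,c\otimes c},\qquad y_1(u)=\int y(u,v)c(v)\,dv,\qquad y_2(u,v)=y(u,v)-y_1(u)-y_1(v).$$

Then $\int y_1c=0$ and $\int y_2(u,v)c(v)\,dv=0$. Both $y_1$ and $y_2$ are uniformly $O(T^{-3})$. Hence, for large $T$,

$$\prod_tc(u_t)\Big\{1+\sum_ty_1(u_t)+\sum_{t<t'}y_2(u_t,u_{t'})\Big\}$$

is the density of an exchangeable law $Q''$. Its pair density is $c\otimes c-(1-2\delta)e/\delta$.

*Step 5: conclusion.* Define $P_\theta=(1-2\delta)\bar Q+\delta Q'+\delta Q''$. It satisfies (11), and its pair density is exactly

$$c\otimes c+\lambda K .$$

Its marginal density is therefore $c$, and it is pairwise independent if $n=T$. If $|g|\le1$, then by Bessel's inequality the left side in Assumption 2 is at most

$$\frac1T+\lambda\sum_j\Big|\int g\varphi_j\Big|^2\le\frac1T+\lambda=\frac1n .\qquad∎$$

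For a weight $S_i$, write $S_if(x)=\int_0^1S_i(x,u)f(u)\,du$. Write also $If(x)=\int_0^xf$.

**Lemma 4.** *Let $\bar G(x)=\int\prod_iS_i(x_i,u_i)\,dG_T(u)$, where $\prod_i\|S_i\|\le A$. Suppose that, for some $\alpha,\beta>0$,*

$$\|S_if-If\|\le n^{-\beta}/j\tag{14}$$

*for all $i$, all integers $1\le j\le n^\alpha$, and $f=\cos(2\pi j\,\cdot)$ or $f=\sin(2\pi j\,\cdot)$. Take $\Omega=\{a\in[0,\alpha]^d:\sum_ia_i\le1/2-\varepsilon\}$. Then, under the law $P_0$ of Lemma 3,*

$$E\|\bar G-\Pi\|\ge\{(1-2\delta)^{3/2}\pi^{-d}\operatorname{vol}(\Omega)-o(1)\}\,r_n .$$

**Proof.** Let $S=S_1\otimes\dots\otimes S_d$. By Lemma 3(i), the mean of $\bar G(z)$ under $Q_{\pm\xi_z}$ is $S1(z)\pm S\xi_z(z)+O(T^{-3})$. By (11), Jensen's inequality and the triangle inequality,

$$E\|\bar G-\Pi\|\ge(1-2\delta)\int|S\xi_z(z)|\,dz-O(T^{-3}).$$

By (14) and the addition formula for the sine, uniformly in $z$,

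$$S\xi_z(z)=\sigma\sum_{\omega\in\Lambda}\prod_i\frac{1-\cos2\pi\omega_iz_i+O(n^{-\beta})}{\pi\omega_i}=H(z)+O(n^{-\beta}r_n).$$

The result follows from (10). ∎

### A.3 Proofs of the theorems

**Proof of Theorem 1.** Apply Lemma 1 to $\mu=F$, with

$$b=\lceil e^{\sqrt{\log n}}\rceil,\qquad p=\Big\lceil\frac{\log n}{2\log b}\Big\rceil .$$

Then $b^{-p}\le n^{-1/2}$. With $\nu=F_T-F$, the pointwise inequalities of the lemma give

$$|F_T(x)-F(x)|\le\Big|\int k(x,\cdot)\,d\nu\Big|+\Big|\int k^*(x,\cdot)\,d\nu\Big|+\int k^*(x,\cdot)\,dF .$$

By (6),

$$\sqrt n\,(E\|F_T-F\|^2)^{1/2}\le\binom{p+d-1}{d}\gamma_b^d+2(p+1)^{d-1}.$$

Since $p\to\infty$ and $p\gamma_b\sim(\log n)/(2\pi)$, the right side is asymptotic to $\kappa_{d,0}(\log n)^d$.

For the lower bound, use Lemma 4 with $S_i(x,u)=1\{u\le x\}$ and $\alpha=1/2$. Then $\bar G=F_T$ and $\operatorname{vol}(\Omega)=(1/2-\varepsilon)^d/d!$. Let $\varepsilon,\delta\to0$. ∎

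Theorem 1 in dimension one and Lemma 2 give

$$(E\|C^\#-G_T\|^2)^{1/2}\le A\,\frac{\log n}{\sqrt n}.\tag{15}$$

For $d\ge2$ this is $o(r_n)$, and therefore

$$(E\|C^\#-C\|^2)^{1/2}\le(\kappa_{d,0}+o(1))\,r_n.\tag{16}$$

**Proof of Theorem 2.** *Upper bound.* For $s=0$ this is (16). Let $s>0$. Put $B_0=P_m$ and $B_l=P_{(l+1)m}-P_{lm}$ for $l\ge1$, and let $k_l(x,\cdot)=B_l1_{(0,x]}$. For a vector $l$, write $B_l=\bigotimes_iB_{l_i}$ and $k_l(x,u)=\prod_ik_{l_i}(x_i,u_i)$. Let $k_{\mathcal L}=\sum_{l\in\mathcal L}k_l$. Then $\hat C(x)=\int k_{\mathcal L}(x,u)\,dC^\#(u)$. Since $c=\sum_lB_lc$ in $L_2$,

$$\hat C(x)-C(x)=\int k_{\mathcal L}\,d(G_T-C)+\int k_{\mathcal L}\,d(C^\#-G_T)-\sum_{l\notin\mathcal L}\int k_l(x,u)c(u)\,du.\tag{17}$$

We first examine the univariate kernels. Let $\ell_a$, $0\le a<s$, be the orthonormal Legendre polynomials on $(0,1]$. Let $x^{(j)}\in(0,1]$ be the relative position of $x$ in its interval of level $j$. Then $P_j1_{(0,x]}(u)$ is the sum of two terms. The first is the indicator that the level-$j$ interval of $u$ lies to the left of that of $x$. The second is

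$$1\{x,u\text{ lie in the same interval of level }j\}\sum_a\ell_a(u^{(j)})\int_0^{x^{(j)}}\ell_a ,$$

and its factorization norm is at most $A$. The difference of the first terms at levels $(l+1)m$ and $lm$ consists of one copy of $\Delta_{2^m}$ in each interval of level $lm$. By (3) and rule (b), for every integer $l\ge0$,

$$\gamma(k_l)\le\frac{m\log2}{\pi}+A,\qquad\|k_l(x,\cdot)\|_V\le A.\tag{18}$$

Moreover, $k_l(x,\cdot)$ is left-continuous and is supported in an interval of length $2^{-ml}$. For $l\ge1$ it is orthogonal to all polynomials of degree less than $s$.

Consider the first term in (17). Since $N\to\infty$, (7) gives $|\mathcal L|\sim N^d/\prod_{k=1}^d(s+k)$. Since $Nm\log2=(\log n)/2$, rule (a) and (18) give

$$\gamma(k_{\mathcal L})\le|\mathcal L|\Big(\frac{m\log2}{\pi}+A\Big)^d\sim\kappa_{d,s}(\log n)^d .$$

By (6), the expected supremum norm of this term is at most $(\kappa_{d,s}+o(1))r_n$.

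By (2), (15) and (18), the expected supremum norm of the second term is at most

$$A|\mathcal L|\frac{\log n}{\sqrt n}\le A\frac{(\log n)^{1+d/3}}{\sqrt n}=o(r_n),$$

because $d\ge2$.

For the third term, let $l\notin\mathcal L$, and choose $i$ with $l_i=\max_kl_k\ge1$. Subtracting from $c$ its Taylor polynomial in the variable $u_i$ gives

$$\Big|\int k_l(x,u)c(u)\,du\Big|\le A\,2^{-sml_i}\prod_k2^{-ml_k}=A\,2^{-mw(l)}.$$

Increasing $l_d$ by one increases $w(l)$ by at least one. So, for each integer $j\ge0$, at most $(N+j+2)^{d-1}$ vectors $l$ satisfy $N+j<w(l)\le N+j+1$. As $2^{-mN}=n^{-1/2}$, the third term is at most

$$An^{-1/2}\sum_{j\ge0}(N+j+2)^{d-1}2^{-mj}=o(r_n).$$

This proves the upper bound.

*Lower bound.* Let $s\ge0$. In Section A.2 take $\Omega=\{a\in[0,\infty)^d:w(a)\le1/2-\varepsilon\}$. Thus

$$\omega_*\,(\max_i\omega_i)^s\le n^{1/2-\varepsilon}\qquad\text{for }\omega\in\Lambda.\tag{19}$$

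Let $\Theta$ be the set of $\theta\in\mathcal V$ with $\|\theta\|\le\delta/4$ and, if $s>0$, with $\|\theta\|_s\le L$. For $h\in\mathcal V$ write $C_h(x)=\int_{[0,x]}(1+h)$. Since $d\ge2$, the margins of $C_\theta$ are uniform, and $C_\theta\in\mathcal C_s$ for $\theta\in\Theta$.

Put a centered Gaussian prior on $\mathcal V$, with density $\varpi$, under which the coefficients of the $\varphi_j$ are independent. Each of the $2^d$ coefficients with frequency $\omega$ has variance

$$\tau_\omega^2=n^{-1+\varepsilon}\omega_* .$$

We need two properties of this prior.

First, it gives $\Theta$ probability tending to one. Let $D$ be the Fourier multiplier $(1+4\pi^2|\omega|^2)^{(s+\varepsilon/2)/2}$ on the torus. For each $u$, $D\theta(u)$ is a centered Gaussian variable. By (19), the bound $\max_i\omega_i\le n^{1/2}$, and (8), its variance is

$$2^d\sum_{\omega\in\Lambda}\tau_\omega^2(1+4\pi^2|\omega|^2)^{s+\varepsilon/2}\le An^{-\varepsilon/2}\sum_{\omega\in\Lambda}\frac1{\omega_*}\to0 .$$

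Hence $E\int|D\theta|^p\to0$ for each fixed $p$. For $p>2d/\varepsilon$, the Sobolev embedding theorem bounds $\|\theta\|$, and also $\|\theta\|_s$ when $s>0$, by $A(\int|D\theta|^p)^{1/p}$. This proves the first property.

Second, a shift by $\xi_z$ hardly changes the prior. The component of $\xi_z$ with frequency $\omega$ has squared $L_2$ norm $2^d\sigma^2$. So, for every $z$, the squared Mahalanobis norm of $\xi_z$ is

$$\sum_{\omega\in\Lambda}\frac{2^d\sigma^2}{\tau_\omega^2}\le An^{-\varepsilon}(\log n)^d\to0 .$$

The total variation distance between the two shifted priors therefore tends to zero. With $\varpi_\Theta=\varpi1_\Theta$, the two properties give

$$\int_{\mathcal V}\min\{\varpi_\Theta(h-\xi_z),\varpi_\Theta(h+\xi_z)\}\,dh\to1,\qquad\text{uniformly in }z.\tag{20}$$

Now let $\tilde C$ be any estimator. For every $z$, the loss $\|\tilde C-C_\theta\|$ is at least $|\tilde C(z)-C_\theta(z)|$. Use (11), integrate over the prior, and substitute $h=\theta\pm\xi_z$. This shows that $\sup_{\theta\in\Theta}E_{P_\theta}\|\tilde C-C_\theta\|$ is at least

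$$\frac{1-2\delta}2\int\!\!\int_{\mathcal V}\sum_\pm\varpi_\Theta(h\mp\xi_z)\,E_{Q_h}\big|\tilde C(z)-C_h(z)\pm H(z)\big|\,dh\,dz .$$

The two expectations are taken under the same law $Q_h$, so their sum is at least $2H(z)$. By (20), (10) and (7), the display is at least

$$(1-2\delta)(1-o(1))\int H(z)\,dz\sim(1-2\delta)^{3/2}(1-2\varepsilon)^d\,\kappa_{d,s}\,r_n .$$

Let $\varepsilon,\delta\to0$. The laws $P_\theta$ have uniform margins and are pairwise independent when $n=T$, which proves the remaining assertions. ∎

**Proof of the Corollary.** The upper bound follows from Theorem 2 with $n=T$.

For the lower bound, take the laws $P_\theta$ of the preceding proof for samples of length $3T$, with $n=3T$. Concatenate a two-sided sequence of independent blocks with law $P_\theta$, and shift the origin uniformly over $3T$ positions. The resulting process is strictly stationary, ergodic and pairwise independent, and its copula is $C_\theta$.

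With probability at least $2/3$, the first $T$ observations lie in a single block. By exchangeability, they are then distributed as the first $T$ coordinates of $P_\theta$. The preceding lower bound applies to estimators that use only these coordinates. The maximal risk is thus at least $\frac23(1-o(1))\kappa_{d,s}r_{3T}$, once $\varepsilon,\delta\to0$. Finally, $r_{3T}\sim r_T/\sqrt3$. ∎

**Proof of Theorem 3.** In one variable, $B_0$ preserves integrals and constants. For $l\ge1$, $B_l$ annihilates constants and its range consists of functions with integral zero. Since $C^\#$ has uniform margins and $0\in\mathcal L$, all univariate margins of $\hat c$ equal one. Hence $\hat C^+$ is a copula.

We show that $\hat c$ is uniformly consistent. The univariate integral kernel of $B_l$ has $\|\cdot\|_V$ norm at most $A2^{m(l+1)}$ in either variable. For $l\in\mathcal L$ we have $\sum_il_i\le Nd/(d+s)$. By (2) and (16),

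$$E\Big\|\hat c-\sum_{l\in\mathcal L}B_lc\Big\|\le A|\mathcal L|\,2^{md}\,n^{d/(2d+2s)}\,r_n\to0,$$

because $2^{md}=n^{o(1)}$ and $s>0$. The Taylor argument used for (17) gives $\|B_lc\|\le A2^{-sm\max_il_i}$ for $l\ne0$. The sum of these bounds over $l\ne0$ tends to zero.

It follows that $P(\hat C^+\ne\hat C)\to0$ uniformly over $\mathcal C_s^+$. By the Cauchy–Schwarz inequality and (16),

$$E\|\hat C^+-C\|\le E\|\hat C-C\|+Ar_n\,P(\hat C^+\ne\hat C)^{1/2}.$$

This proves the upper bound. The lower bound of Theorem 2 applies unchanged once $\delta/4\le1-c_0$. ∎

**Proof of Theorem 4.** Part (i) follows from Theorem 1, (15) and (16).

For (ii), we may restrict attention to a subsequence along which $\mathcal R(\bar C,\mathcal C_s)=O(r_n)$. Let $\bar G$ be the same smoother applied to $G_T$. By (2) and (15), $E\|\bar C-\bar G\|=o(r_n)$.

Independent samples satisfy Assumption 2. So, with $S=\bigotimes_iS_i$, the bias $\|Sc-C\|$ is $O(r_n)$ uniformly over $\mathcal C_s$. Subtracting the case $c=1$ gives

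$$\|S\theta-I^{\otimes d}\theta\|=O(r_n)\tag{21}$$

whenever $1+\theta$ is the density of a member of $\mathcal C_s$.

Let $f_0(u)=\pi\sin2\pi u$, so that $If_0(1/2)=1$. Applying (21) to a small fixed multiple of $\prod_if_0(u_i)$ gives $\prod_iS_if_0(1/2)=1+O(r_n)$. We may multiply the $S_i$ by constants with product one, which changes neither $\bar G$ nor $\prod_i\|S_i\|$. In this way we arrange that $S_if_0(1/2)=1+O(r_n)$ for every $i$.

Next let $f$ be $\cos(2\pi j\,\cdot)$ or $\sin(2\pi j\,\cdot)$. Apply (21) to a small fixed multiple of $j^{-s}f(u_i)\prod_{k\ne i}f_0(u_k)$, and evaluate at $x_k=1/2$ for $k\ne i$. This gives

$$\|S_if-If\|=O(j^sr_n).$$

Thus (14) holds for large $n$, with $\alpha=(1/2-\varepsilon)/(s+1)$ and $\beta=\varepsilon/2$. Apply Lemma 4 and let $\varepsilon,\delta\to0$ to obtain the bound $\kappa^\times_{d,s}$.

The polytope defining $\kappa^\times_{d,s}$ contains $\{w\le1\}$. Choose $t$ with

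$$\frac1{d+s}<t<\min\Big\{\frac1d,\frac1{s+1}\Big\}.$$

Then $(t,\dots,t)$ lies in the interior of the first polytope and outside the second. By (7), $\kappa^\times_{d,s}>\kappa_{d,s}$. ∎

**Proof of Theorem 5.** We construct uniform vectors $U_t$ and put $X_{it}=\Phi^{-1}(U_{it})$, where $\Phi$ is the standard normal d.f.

The image under $\Phi$ of the histogram grid has mesh at most $T^{-\alpha_0}$. Let $\bar G$ be the multilinear interpolant of $G_T$ on this image grid. The histogram and $\bar G$ differ by an increasing change of each coordinate, so both have copula $\hat C_J$. By (1),

$$\|\hat C_J-\bar G\|\le\sum_i\|G_{T,i}-\mathrm{id}\|.\tag{22}$$

Interpolation is an averaging operation that reproduces $\Pi$. Hence $\|\bar G-\Pi\|\le\|G_T-\Pi\|$.

The interpolant has the form required in Lemma 4, with $0\le S_i\le1$ and $\|S_if-If\|\le T^{-\alpha_0}\|f\|$. Condition (14) therefore holds with $n=T$ and $\alpha=\beta=\alpha_0/2$. Fix $\varepsilon=\delta=1/8$. Under $P_0$, Lemma 4 and Theorem 1 give

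$$E\|\bar G-\Pi\|\ge r_T/A,\qquad E\|\bar G-\Pi\|^2\le Ar_T^2 .$$

By the Paley–Zygmund inequality, there is $c_1>0$ such that

$$P_0(\|\bar G-\Pi\|\ge2c_1r_T)\ge c_1\tag{23}$$

for all large $T$ and all grids of mesh at most $T^{-\alpha_0}$.

Now concatenate independent blocks with these laws $P_0$, of large lengths $n_1,n_2,\dots$ satisfying $n_k\ge(n_1+\dots+n_{k-1})^2$. The resulting sequence is pairwise independent and uniform on $[0,1]^d$.

Take $T=n_1+\dots+n_k$. On the grid determined by $J(T)$, the interpolant for the whole sample differs from that for the last block by at most $n_k^{-1/2}=o(r_T)$. Also $r_{n_k}\sim r_T$, and the right side of (22) is $o_P(r_T)$ by Theorem 1 in dimension one. Applying (23) to the last block completes the proof. ∎

## References

[1] Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, **24**, 246–262.

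[2] Autin, F., Le Pennec, E. and Tribouley, K. (2010). Thresholding methods to estimate the copula density. *Journal of Multivariate Analysis*, **101**, 200–222.

[3] Bennett, G. (1977). Schur multipliers. *Duke Mathematical Journal*, **44**, 603–639.

[4] Bentley, J.L. (1979). Decomposable searching problems. *Information Processing Letters*, **8**, 244–251.

[5] Bücher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *Journal of Multivariate Analysis*, **119**, 61–70.

[6] Cosma, A., Scaillet, O. and von Sachs, R. (2007). Multivariate wavelet-based shape-preserving estimation for dependent observations. *Bernoulli*, **13**, 301–329.

[7] Doukhan, P., Fermanian, J.-D. and Lang, G. (2009). An empirical central limit theorem with applications to copulas under weak dependence. *Statistical Inference for Stochastic Processes*, **12**, 65–87.

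[8] Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *Proceedings of STOC 2020*. arXiv:1911.08339.

[9] Fermanian, J.-D., Radulović, D. and Wegkamp, M. (2004). Weak convergence of empirical copula processes. *Bernoulli*, **10**, 847–860.

[10] Fermanian, J.-D. and Scaillet, O. (2003). Nonparametric estimation of copulas for time series. *Journal of Risk*, **5**, 25–54.

[11] Genest, C., Masiello, E. and Tribouley, K. (2009). Estimating copula densities through wavelets. *Insurance: Mathematics and Economics*, **44**, 170–181.

[12] Golubev, G.K. and Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. *Mathematical Methods of Statistics*, **5**, 1–31.

[13] Henzinger, M., Kalinin, N.P. and Upadhyay, J. (2025). Normalized square root: sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334.

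[14] Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics*, **23**, 439–448.

[15] Kashin, B.S. and Saakyan, A.A. (1989). *Orthogonal Series*. Providence: American Mathematical Society.

[16] Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, **14**, 1152–1167.

[17] Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, **2020**, 751–780.

[18] Morettin, P.A., Toloi, C.M.C., Chiann, C. and de Miranda, J.C.S. (2011). Wavelet estimation of copulas for time series. *Journal of Time Series Econometrics*, **3**(3), Article 4.

[19] Neumann, M.H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, **10**, 399–431.

[20] Omelka, M., Gijbels, I. and Veraverbeke, N. (2009). Improved kernel estimation of copulas: weak convergence and goodness-of-fit testing. *Annals of Statistics*, **37**, 3023–3058.

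[21] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Berlin: Springer.

[22] Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, **18**, 764–782.

[23] Segers, J., Sibuya, M. and Tsukahara, H. (2017). The empirical beta copula. *Journal of Multivariate Analysis*, **155**, 35–51.

[24] Suzuki, K. (2026). Bounded independence for the inverse star discrepancy. arXiv:2608.15865.
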